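\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Exactly Twenty Consistent Positive Input/Output Logics over Boolean Algebras Are Modular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Input/output logics are usually specified by choosing rules from a short list. This article starts from a requirement on normative theories and determines the rules. An input/output logic over classical propositional logic is \emph{modular} if intermediate concepts can be eliminated from any part of a normative system, and if inputs and outputs matter only through the system's own vocabulary. It is \emph{positive} if it is generated by strengthening of the input, weakening of the output, and any further rules written with conjunction and disjunction. Aggregation, reasoning by cases and transitivity are not assumed. Of the continuum many consistent positive logics, exactly twenty are modular. Each has a proof system with rules of at most two premises and an explicit output operation. They include Farjami's simple-minded, basic and reusable systems for permission and, up to the norm $(\top,\top)$, the four systems of Makinson and van der Torre. Among all input/output logics, positive or not, only finitely many allow the elimination of intermediate concepts.
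\end{abstract}

\end{frontmatter}

\section{Introduction}

In the LogiKEy methodology of Benzm\"uller, Parent and van der Torre~\cite{logikey}, the designer of an ethical or legal reasoner chooses a logic and then combines domain theories within it. Input/output (I/O) logic~\cite{mvdt} offers many choices. Farjami~\cite{farjami} added to them by building I/O operations over Boolean algebras one rule at a time, so that even the conjunction of outputs (AND) became optional. This raises the question of which systems are worth having, and whether some have been overlooked.

The need to combine theories supplies a criterion. One part of a code should be usable by another through the concepts that they share. In particular, an internal term such as ``ownership'' should be eliminable, as Ross~\cite{ross} argued. This article finds all consistent logics that meet a precise form of this criterion, among those generated by strengthening of the input (SI), weakening of the output (WO) and arbitrary lattice rules. The rules may be infinite in number and may have any finite number of premises and side conditions. Exactly twenty logics remain. Thus AND, disjunction of inputs (OR), transitivity (T) and cumulative transitivity (CT) are obtained from the postulates, together with a few other rules.

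Section~\ref{sec:post} states the postulates. Section~\ref{sec:twenty} presents the twenty systems and their output operations, and Section~\ref{sec:class} gives the classification. Sections~\ref{sec:rel} and~\ref{sec:con} contain related work and the conclusion. Proofs are deferred to the appendices. Appendix~A sets up a four-valued notation, Appendix~B treats the twenty systems, Appendix~C shows that there are no others, and Appendix~D proves the remaining results.

\section{Input/output logics: postulates}\label{sec:post}

Formulas are classical propositional formulas over a countably infinite set of variables, and $a\le b$ means that $a$ entails $b$. A \emph{norm} is a pair $(a,x)$ of formulas, with body $a$ and head $x$. The letters $M,N,I$ denote finite sets of norms. The \emph{materialization} of $N$ is $\mu(N)=\bigwedge_{(a,x)\in N}(a\to x)$.

\begin{definition}[I/O logic]
An \emph{I/O logic} is a relation $N\vdash e$ between finite sets of norms and norms such that:
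\begin{itemize}
\item $N\vdash e$ for $e\in N$;
\item if $N\vdash m$ for all $m\in M$ (written $N\vdash M$) and $M\vdash e$, then $N\vdash e$;
\item $\vdash$ is preserved by uniform substitution and by replacing bodies and heads with equivalent formulas.
\end{itemize}
It is \emph{consistent} if $\{(\top,\top),(\bot,\bot)\}\nvdash(\top,\bot)$.
\end{definition}

The rule SI passes from $(a,x)$ to $(b,x)$ when $b\le a$. The rule WO passes from $(a,x)$ to $(a,y)$ when $x\le y$.

\begin{definition}[Positive logic]
A \emph{lattice rule} has finitely many premises, one conclusion and finitely many side conditions $r\le s$. All its bodies, heads and side conditions are built from metavariables by $\wedge$ and $\vee$. An I/O logic is \emph{positive} if it is generated by SI, WO and some set of lattice rules.
\end{definition}

The metavariables range over all formulas, so norms may contain negation. All the rules acting on norms in Sections~2 and~3 of~\cite{farjami} are lattice rules. The axiom $(\top,\top)$ of~\cite{mvdt} is accommodated by adding it to $N$.

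\begin{definition}[Modular logic]
An I/O logic is \emph{modular} if it satisfies both of the following.
\begin{description}
\item[(M1) Vocabulary.] If $N\vdash(c,z)$, then $N\vdash(b,y)$ for some $b\ge c$ and $y\le z$ whose variables all occur in $N$.
\item[(M2) Elimination.] If $M\cup N\vdash e$, then there is a finite $M_0$, whose variables all occur in $N$ or $e$, such that $M\vdash M_0$ and $M_0\cup N\vdash e$.
\end{description}
\end{definition}

Condition (M1) says that classical logic translates the input into the vocabulary of the code, and translates the output back. It excludes throughput, the axiom $(a,a)$. Condition (M2) says that the private concepts of the module $M$ can be dispensed with. In the presence of SI and WO, the two conditions and Craig's theorem allow $M_0$ to be written in the variables that $M$ shares with $N\cup\{e\}$.

\section{Twenty systems: input/output operations}\label{sec:twenty}

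The \emph{dual} of the norm $(a,x)$ is $(\neg x,\neg a)$. The dual of a rule or a logic is obtained by dualizing all premises and conclusions.

\begin{definition}[Proof system]\label{def:sys}
For a set $R$ of the rules below, $derive^R$ is the logic generated by SI, WO and $R$. Here $\mu$ abbreviates $(a\to x)\wedge(b\to y)$.
\begin{center}\upshape
\begin{tabular}{lll}
\hline
Rule & Premises & Conclusion\\
\hline
AND & $(a,x),\ (a,y)$ & $(a,\ x\wedge y)$\\
OR & $(a,x),\ (b,x)$ & $(a\vee b,\ x)$\\
T & $(a,x),\ (x,y)$ & $(a,\ y)$\\
CT & $(a,x),\ (a\wedge x,y)$ & $(a,\ y)$\\
DCT & $(b,x),\ (a,b\vee x)$ & $(a,\ x)$\\
Q & $(a,x),\ (b,y)$ & $(\mu\to a\wedge b,\ \mu\wedge(x\vee y))$\\
QH & $(a,x),\ (b,y)$ & $(\mu\to a\wedge b,\ \mu\wedge x)$\\
QB & $(a,x),\ (b,y)$ & $(\mu\to a,\ \mu\wedge(x\vee y))$\\
MI & $(a,x),\ (b,y)$ & $(\mu\to a,\ x)$\\
MO & $(a,x),\ (b,y)$ & $(a,\ \mu\wedge x)$\\
\hline
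\end{tabular}
\end{center}
The \emph{twenty systems} are given by the following choices of $R$.
\begin{center}\upshape\small
\begin{tabular}{ll}
\hline
Group & $R$\\
\hline
I & $\emptyset$;\quad AND;\quad OR;\quad AND+OR\\
II & T;\quad Q\\
III & CT+AND;\quad QH;\quad QH+AND;\quad MI+AND;\quad MI+AND+OR\\
IV & DCT+OR;\quad QB;\quad QB+OR;\quad MO+OR;\quad MO+AND+OR\\
V & MI+MO;\quad MI+MO+AND;\quad MI+MO+OR;\quad MI+MO+AND+OR\\
\hline
\end{tabular}
\end{center}
\end{definition}

The rules T and Q are self-dual. The other dual pairs are AND/OR, CT/DCT, QH/QB and MI/MO. The last two add the materialization to the input and to the output, respectively. Group~IV is the dual of Group~III.

In the next definition, formulas are identified with sets of valuations of the variables of $N$, $c$ and $z$.

\begin{definition}[Semantics]\label{def:sem}
The relation $z\in out^R(N,c)$ is defined as follows.
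\begin{description}
\item[Covering operations,] for $R\subseteq\{\mathrm{AND},\mathrm{OR},\mathrm{MI},\mathrm{MO}\}$. An \emph{$R$-rectangle} for $N$ and $(c,z)$ is a pair of possibly empty sets $A\subseteq c$ and $B\subseteq\neg z$ such that
\[
\begin{array}{ll}
|A|\le1\text{ if }\mathrm{OR}\in R, & |B|\le1\text{ if }\mathrm{AND}\in R,\\
A\subseteq\mu(N)\text{ if }\mathrm{MI}\in R,\quad & B\subseteq\mu(N)\text{ if }\mathrm{MO}\in R.
\end{array}
\]
A norm $(a,x)$ \emph{covers} $(A,B)$ if $A\subseteq a$ and $B\subseteq\neg x$. The condition is that every $R$-rectangle is covered by a member of $N$.
\item[Sequential operations.] There are $(a_1,x_1),\dots,(a_k,x_k)\in N$, with $k\ge1$, such that:
\begin{itemize}
\item for T: $c\le a_1$, $x_i\le a_{i+1}$ for $i<k$, and $x_k\le z$;
\item for CT+AND: $c\wedge x_1\wedge\dots\wedge x_{i-1}\le a_i$ for all $i$, and $\bigwedge_i x_i\le z$.
\end{itemize}
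\item[Joint operations.] There is a nonempty $I\subseteq N$ such that $c\wedge\mu(I)$ entails every body in $I$, and:
\begin{itemize}
\item for Q: $\mu(I)\wedge x\le z$ for every head $x$ in $I$;
\item for QH: $\mu(I)\wedge x\le z$ for some head $x$ in $I$;
\item for QH+AND: the conjunction of the heads in $I$ entails $z$.
\end{itemize}
\end{description}
The operations for DCT+OR, QB and QB+OR are defined by duality.
\end{definition}

\begin{theorem}[Soundness and completeness]\label{th:sc}
For each of the twenty systems, $(c,z)\in derive^R(N)$ if and only if $z\in out^R(N,c)$. Moreover, MI+AND+OR and CT+AND+OR generate the same logic.
\end{theorem}

\begin{example}
Let $N=\{(p,q),(q,p)\}$: whoever signs must pay, and whoever pays must sign. On input $p\vee q$, CT+AND gives no output, and AND+OR gives only the consequences of $p\vee q$. Under QH+AND the two norms are triggered jointly, and $p\wedge q$ is an output.
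\end{example}

\section{Classification of the modular logics}\label{sec:class}

\begin{theorem}[Classification]\label{th:main}
An I/O logic is consistent, positive and modular if and only if it is one of the twenty systems. These systems are pairwise distinct.
\end{theorem}

\begin{corollary}\label{cor}
Exactly seven logics generated by SI, WO and a subset of $\{\mathrm{AND},\mathrm{OR},\mathrm{T},\mathrm{CT}\}$ are modular. They are the permission systems $\emptyset$, OR and T of~\cite{farjami}, and the obligation systems AND, AND+OR, CT+AND and CT+AND+OR of~\cite{mvdt}, taken without the axiom $(\top,\top)$.
\end{corollary}

\begin{example}\label{ex:ct}
The systems CT and CT+OR of~\cite{farjami} fail (M2). For distinct variables $a,b,p,y$, let $M=\{(a,p),(a,p\to b)\}$ and $N=\{(a\wedge b,y)\}$. Then SI and two applications of CT give $(a,y)$. In both systems every derived head follows from a single given head. So every consequence of $M$ without $p$ has a tautological head and follows from $(\top,\top)$. But $(\top,\top)$ and $N$ do not give $(a,y)$, even in CT+AND+OR.
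\end{example}

It is (M2) that makes the list finite.

\begin{theorem}\label{th:cont}
There are continuum many consistent positive I/O logics that satisfy (M1).
\end{theorem}

\begin{theorem}\label{th:fin}
An I/O logic that satisfies (M2) is determined, among such logics, by its inferences in four variables. Hence only finitely many I/O logics satisfy (M2). Neither SI, WO, positivity nor (M1) is assumed here.
\end{theorem}

The number twenty does depend on the other postulates. The logic generated by SI, WO and $(a,a)$ is consistent and positive and satisfies (M2), but it fails (M1). The logic generated by SI, WO and contraposition is consistent and modular, but it is not in the list.

\section{Related work}\label{sec:rel}

Makinson and van der Torre~\cite{mvdt} and Farjami~\cite{farjami} proved completeness for the seven systems of Corollary~\ref{cor}. The use of materialization to pass from basic to basic reusable output is from~\cite{mvdt}, and MI+AND applies the same idea to simple-minded output. Rectangles extend the bimodels of Bochman~\cite{bochman} and the I/O models of Ciabattoni and Rozplokhas~\cite{cr}. Sun~\cite{sun} studied individual rules, and Parent and van der Torre~\cite{pvdt} discussed general properties that detachment should have. De Domenico et al.~\cite{sub,alg} related I/O rules and their order duals to subordination algebras and modal axioms. These works analyze given rules or operations, whereas Theorem~\ref{th:main} ranges over all sets of lattice rules. The rules Q, QH and QB appear to be new, although they resemble the quasi-conjunction of Adams~\cite{adams}.

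Intermediate concepts are a main subject of the joining-systems of Lindahl and Odelstad~\cite{lo}. In abstract algebraic logic, (M2) and its form with shared variables correspond to the extension and Maehara interpolation properties~\cite{cp}. The model for Theorem~\ref{th:main} is Maksimova's result that exactly seven consistent superintuitionistic logics have interpolation~\cite{maks}. Recent classifications of this kind concern extensions of S4~\cite{sv} and of R-mingle~\cite{fk}. The appendices use Belnap's four-element information lattice~\cite{belnap}. P\v{r}enosil~\cite{prenosil} studied interpolation in extensions of Belnap's logic, which have a different language and notion of substitution.

\section{Conclusion}\label{sec:con}

For consistent positive I/O logics, modularity leaves twenty options. It also explains how the rules interact in this class. Transitivity combined with AND or OR forces CT or its dual, and CT forces AND or Q. A designer who wants cumulative transitivity without aggregation must therefore accept at least QH, and can stop there. Outside the positive logics, or without (M1), this article proves finiteness but gives no exact count.

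\section*{Appendix A}

\subsection*{Norms as four-valued vectors}

A norm on a finite nonempty set $W$ is a pair $(a,x)$ of subsets of $W$. Its \emph{value} at $w$ is
\[
t\text{ if }w\in a\cap x,\quad v\text{ if }w\in a\setminus x,\quad f\text{ if }w\notin a\cup x,\quad o\text{ if }w\in x\setminus a.
\]
The value $v$ marks a violation. The values form a lattice with $o\prec t\prec v$ and $o\prec f\prec v$, with meet $\sqcap$ and join $\sqcup$. Thus $n(w)\succeq t$ says that the body holds at $w$, and $n(w)\succeq f$ says that the head fails there. Pointwise, $m\preceq n$ says that $m$ follows from $n$ by SI and WO. Duality exchanges $t$ and $f$.

A \emph{table} consists of finitely many premises and a conclusion on $W$. Its \emph{column} at $w$ lists their values. For instance, $vf\to t$ is a column with two premises. Choose a finite set $X$ of variables and a surjection $s:2^X\to W$, and replace each subset of $W$ by a formula defining its preimage. The table is \emph{valid}, again written $N\vdash e$, if the resulting inference belongs to the logic. In a logic with SI and WO, premises may be raised and conclusions lowered.

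\begin{lemma}\label{lem:tab}
The following hold in every I/O logic.
\begin{enumerate}
\item[(a)] Validity is independent of the choices and is preserved by pullback along any map $W'\to W$. In particular, columns may be repeated or deleted.
\item[(b)] \emph{(Hiding.)} Assume (M2). Let $M\cup N\vdash e$, and partition $W$ into blocks on which $e$ and the members of $N$ are constant. Then $M_0\cup N\vdash e$ for some set $M_0$ of consequences of $M$ that are constant on the blocks.
\item[(c)] A logic with SI and WO is positive if and only if validity is preserved by adding the \emph{constant columns} $t\cdots t\to t$ and $f\cdots f\to f$.
\item[(d)] \emph{(Join.)} Assume SI, WO and (M1). If two columns of a valid table agree on the premises, both conclusion values may be replaced by their join.
\end{enumerate}
\end{lemma}

The members of $M_0$ in (b) are called \emph{interpolants}. By (a), $M_0\cup N\vdash e$ may be read as a table with one point for each block.

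\subsection*{Proof for Lemma \ref{lem:tab}}

(a) Let $g:W'\to W$, with chosen surjections $s$ and $s':2^{X'}\to W'$. There is $h:2^{X'}\to2^X$ with $sh=gs'$. Every such $h$ is induced by a substitution, and this substitution turns the first inference into the second, up to equivalence. Taking $g$ to be the identity gives independence.

(b) Choose a surjection $s_0$ from some $2^X$ onto the set of blocks. Choose $s:2^X\times2^Y\to W$ mapping each $\{\xi\}\times2^Y$ onto the block $s_0(\xi)$. Write $N$ and $e$ in the variables $X$. Then (M2) gives $M_0$ in the variables $X$. Pull back along a section of $s$ whose first coordinate is constant on each block.

(c) For fresh variables $p,q$, the map $a\mapsto(a\vee p)\wedge q$ preserves $\wedge$, $\vee$ and $\le$. It therefore preserves derivations in a positive logic. Its effect on a table is to add the two constant columns.

Conversely, take a valid table with $k$ premises that contains both constant columns. Regard its columns as $0/1$ vectors of length $2k+2$. Form the rule with premises $(p_1,p_2),\dots,(p_{2k-1},p_{2k})$ and conclusion $(p_{2k+1},p_{2k+2})$. Give it the side condition $\bigwedge_{i\in S}p_i\le\bigvee_{i\notin S}p_i$ for each $S$ whose characteristic vector is not a column. Neither side is empty, so this is a lattice rule. Its instances are the inferences whose columns all occur in the table. They are valid by (a), and such rules generate the logic.

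(d) Partition $W$ by the values of the premises, and choose $s$ and a section as in (b). Condition (M1) gives a consequence above $e$ that is constant on the blocks.

\section*{Appendix B}

\subsection*{Rules as operations}

For $m=(a,x)$ and $n=(b,y)$, put
\[
\begin{array}{ll}
m\wedge n=(a\wedge b,\ x\wedge y), & m\vee n=(a\vee b,\ x\vee y),\\
m;n=(a\wedge(x\to b),\ y), & m/n=(\mu\to a,\ x),\\
m*n=(\mu\to a\wedge b,\ \mu\wedge(x\vee y)),\quad & m\lhd n=(\mu\to a\wedge b,\ \mu\wedge x),\\
m\otimes n=(\mu\to a\wedge b,\ x\wedge y).
\end{array}
\]
Given SI and WO, the rules AND, OR, CT, MI, Q and QH amount to closure under $\wedge$, $\vee$, $;$, $/$, $*$ and $\lhd$. The rule T amounts to closure under $m;n$ when $x\le b$, that is, when every column $rs$ of $m,n$ has $r\succeq f$ or $s\succeq t$.

All these operations act pointwise and are monotone for $\preceq$. They send $(t,t)$ to $t$ and $(f,f)$ to $f$, and they return $v$ only if an argument is $v$. On values:
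\begin{itemize}
\item $t;s=s$, \ $f;s=o;s=s\sqcap f$, \ and $v;s=s\sqcup t$;
\item $r/s=r$ for $s\ne v$, and $r/v=r\sqcup t$;
\item $*$, $\lhd$ and $\otimes$ return $v$ if an argument is $v$. Otherwise they act as $(a\wedge b,x\vee y)$, $(a\wedge b,x)$ and $(a\wedge b,x\wedge y)$.
\end{itemize}
It follows that
\begin{gather}
m\otimes n=(m\lhd n)\wedge(n\lhd m)=(m/n)\wedge(n/m),\qquad m/n=m\vee(n;m),\label{eq:id}\\
m*n\preceq m\lhd n\preceq m\otimes n,\qquad m\wedge n\preceq m\otimes n,\label{eq:ineq}
\end{gather}
and that $n;m$ lies below both $m\lhd n$ and $m/n$. Also $m;n\preceq m*n$ when $x\le b$.

Hence Q implies T, and each of QH and MI implies CT. The rules CT+OR imply MI, and QH+AND is closure under $\otimes$. Each of MI+AND, MO+OR and MI+MO implies Q; in the last case, apply MO and then MI to reach $(\mu\to a,\mu\wedge x)$.

Derivations can be carried out directly on subsets of $W$, since they transfer along Boolean homomorphisms.

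\subsection*{Proof for Theorem \ref{th:sc}}

The last assertion of the theorem has just been shown.

\subsubsection*{Covering operations}
For soundness, fix an $R$-rectangle $(A,B)$ that no member of $N$ covers. Consider the norms that do not cover it, that have no $v$ on $A$ if MI $\in R$, and that have no $v$ on $B$ if MO $\in R$. This set contains $N$, omits $(c,z)$ and is downward closed. It is closed under $\wedge$ when $|B|\le1$ and under $\vee$ when $|A|\le1$. If MI $\in R$, it is closed under $/$, because $m/n$ agrees with $m$ on $A$ and has the same head. The case of MO is dual.

For completeness, a covered rectangle gives the norm $(A,\neg B)$. Using AND and OR when they belong to $R$, these norms combine into $(c',z')$. Here $c'=c\wedge\mu(N)$ if MI $\in R$, and $c'=c$ otherwise. Likewise $z'=\mu(N)\to z$ if MO $\in R$, and $z'=z$ otherwise. Applying MI and MO, when present, with each member of $N$ as second premise gives $(c,z)$.

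\subsubsection*{Sequential operations}
Each condition holds for the members of $N$ and is preserved by SI and WO. Concatenation of sequences shows that it is preserved by T, or by CT and AND, respectively. Conversely, induction on $i$ derives $(c,x_i)$, or $(c,x_1\wedge\dots\wedge x_i)$, respectively.

\subsubsection*{Joint operations}
By monotonicity, the consequences of $N$ are the norms below a product of members of $N$ under $*$, $\lhd$ or $\otimes$. By the description on values, a product whose factors form the set $I$ has body $\mu(I)\to\bigwedge_Ia$. Its head is $\mu(I)\wedge\bigvee_Ix$, or $\mu(I)\wedge x_1$, or $\bigwedge_Ix$, respectively, where $x_1$ is the head of the leftmost factor. These are the conditions of Definition~\ref{def:sem}.

\subsection*{Proof for Theorem \ref{th:main}: the twenty systems satisfy the postulates}

No operation creates $v$, which gives consistency. Every derivation extends to the constant columns, which gives positivity by Lemma~\ref{lem:tab}(c). The operations are monotone and the domain of T is upward closed. So every consequence of $N$ lies below a term in members of $N$, which gives (M1).

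For (M2), let $M\cup N\vdash e=(c,z)$. Group the valuations into blocks according to the variables of $N$ and $e$. Write $\exists x$ for the union of the blocks that meet $x$, and $\forall a$ for the union of those contained in $a$. For $m=(a,x)$, the norm $\forall m=(\forall a,\exists x)$ is the blockwise meet of $m$. Let $M_0$ be the set of all consequences of $M$ that are constant on blocks. It suffices to show $M_0\cup N\vdash e$. The systems DCT+OR, QB and QB+OR follow by duality from the cases below.

\subsubsection*{Covering operations}
Suppose that $(A_0,B_0)$ is an uncovered $R$-rectangle for $M_0\cup N$ and $e$ on the set of blocks. The norm $(\bigcup A_0,\neg\bigcup B_0)$ covers it, so this norm is not a consequence of $M$. Hence there is an $R$-rectangle $(A,B)$ for $M$ and this norm that $M$ does not cover.

If $R$ contains MI or MO, then Q is derivable, because $R$ is one of the twenty choices. The $*$-product of a nonempty $M$ is $v$ outside $\mu(M)$. So every block on which no member of $M_0$ is $v$ meets $\mu(M)$.

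Add one point to $A$ for each block of $A_0$ that it misses, taken from $\mu(M)$ if MI $\in R$. Treat $B$ dually. The result is an $R$-rectangle for $M\cup N$ and $e$. It is still not covered by $M$. It is not covered by $N$ either, since $A$ meets every block of $A_0$ and $B$ meets every block of $B_0$. This contradicts $M\cup N\vdash e$.

\subsubsection*{Sequential operations}
For T, compose each maximal run of members of $M$ into one norm $m$, and replace the run by $\forall m$. The neighbouring formulas are unions of blocks, so the required inclusions persist.

For CT+AND, let $c_i$ be the conjunction of $c$ and the heads from $N$ before position $i$. Let $y_i$ be the conjunction of the heads from $M$ up to position $i$. If the $i$th norm comes from $M$, then $M\vdash(c_i,y_i)$, as witnessed by the subsequence from $M$. Replace that norm by $(c_i,\exists y_i)\in M_0$. The new sequence still works, since $c'\wedge y\le a$ implies $c'\wedge\exists y\le a$ whenever $c'$ and $a$ are unions of blocks.

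\subsubsection*{Joint operations}
Let $\circ$ be $*$, $\lhd$ or $\otimes$. A product depends only on its set of factors and its leftmost factor. So $e$ lies below $m$, $n$, $m\circ n$ or $n\circ m$, where $m$ is a product from $M$ and $n$ is a product from $N$. The operation preserves $\sqcap$ in each argument: by monotonicity only $t\sqcap f=o$ needs checking, and this is immediate from the description on values. Since $n$ and $e$ are constant on blocks, $m$ may be replaced by $\forall m\in M_0$.

\subsection*{Proof for Theorem \ref{th:main}: the systems are distinct}

The following two-premise tables are used here and in Appendix~C. A table \emph{holds} if it is valid and \emph{fails} otherwise. The order of the premises is immaterial.
\[
\begin{array}{ll}
\alpha=\{tf\to t,\ ft\to t\}\qquad & \alpha^d=\{ft\to f,\ tf\to f\}\\
\beta=\{tf\to t,\ fv\to t\} & \beta^d=\{ft\to f,\ tv\to f\}\\
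\gamma=\{vf\to t,\ fv\to t\} & \gamma^d=\{vt\to f,\ tv\to f\}\\
\delta=\{vf\to t,\ tf\to f\} & \delta^d=\{vt\to f,\ ft\to t\}\\
\varepsilon=\{vf\to t,\ tv\to f\}
\end{array}
\]
The rule OR implies $\alpha$, which implies $\beta$, which implies $\gamma$. The rule CT implies $\delta$, and T implies $\varepsilon$.

By Theorem~\ref{th:sc}, $\varepsilon$ fails in Group~I, and it holds in all other groups. The table $\delta^d$ fails in MI+AND+OR, which contains Groups II and III. With duality, this shows that of $\delta$ and $\delta^d$, Group~II has neither, Group~III only $\delta$, Group~IV only $\delta^d$, and Group~V both.

In Groups I and V, $\alpha$ and $\alpha^d$ hold exactly when OR and AND, respectively, are listed. In Group~II, $\gamma$ holds only for Q. In Group~III, $\gamma$ fails only for CT+AND, $\alpha^d$ fails only for QH, $\beta$ holds only for the last two systems, and $\alpha$ holds only for the last. Group~IV is dual.

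\section*{Appendix C}

Fix a consistent, positive, modular logic $L$. Its dual has the same properties, by Lemma~\ref{lem:tab}(c). So each lemma below may also be used in dual form. Lemma~\ref{lem:force} shows that if one of the small tables holds, then $L$ contains a general rule. Lemmas~\ref{lem:rect}--\ref{lem:drop} show that if it fails, then all inferences of $L$ are constrained.

\subsection*{Basic constraints}

\begin{lemma}\label{lem:basic}
Let $N\vdash e$.
\begin{enumerate}
\item[(a)] $N$ is nonempty. If $e(w)\succeq s$, where $s\in\{t,f,v\}$, then $n(w)\succeq s$ for some $n\in N$.
\item[(b)] If $e(w)\succeq t$, $e(w')\succeq f$, and no member of $N$ is $v$ at $w$ or $w'$, then some $n\in N$ has $n(w)=t$ and $n(w')=f$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (a) If the claim failed for $s=v$, restriction to $w$ would give $(t),(f)\vdash(v)$, against consistency. If it failed for $s=t$, the column $f\cdots f\to t$ would be valid. Joining it with $f\cdots f\to f$ would contradict the case $s=v$. The case $s=f$ is dual. Adding a constant column shows that $N\ne\emptyset$.

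(b) Otherwise, pulling back to two points gives $(t,t),(f,t),(f,f)\vdash(t,f)$. Add the constant column $ttt\to t$, put it in one block with the first point, and hide the last two premises. By (a), every interpolant lies below $(o,t)$ or $(o,f)$. So $(t,t),(o,f)\vdash(t,f)$. Raising and joining gives the column $tf\to v$, against (a). \hfill$\square$

\subsection*{Saturation}

Suppose that a valid two-premise table has columns $rs\to p$ and $r's\to p$. Then $(r\sqcap r')s\to p$ may be added. To see this, repeat the two columns, make the copies one block, leave the other points as singletons, and hide the first premise. By Lemma~\ref{lem:basic}(a), all interpolants lie below that premise. The same holds for the second premise.

\emph{Saturate} a valid two-premise table by closing its set of columns under these meets, joins, constant columns, raising of premises and lowering of conclusions. Let $r\circ s$ be the largest $p$ such that $rs\to p$ is a column. This partial operation has the following properties.
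\begin{itemize}
\item $m,n\vdash m\circ n$ whenever $m\circ n$ is defined at every point.
\item The domain is upward closed, $\circ$ is monotone, $t\circ t=t$ and $f\circ f=f$.
\item If $t\circ s$ and $f\circ s$ are defined, then $o\circ s$ is defined and equals their meet. The same holds in the second argument.
\end{itemize}
In particular, $v\circ o$ and $o\circ v$ are always defined. The operation is total if $o\circ o$ is defined, and this happens if both $t\circ f$ and $f\circ t$ are defined.

\subsection*{From tables to rules}

\begin{lemma}\label{lem:force}
The following implications hold in $L$.
\begin{enumerate}
\item[(a)] $\alpha$ implies OR.
\item[(b)] $\varepsilon$ implies T.
\item[(c)] $\delta$ implies CT.
\item[(d)] $\gamma$ implies OR or Q.
\item[(e)] T and $\beta$ together imply CT or DCT.
\item[(f)] CT implies $\gamma^d$.
\item[(g)] $\{vf\to t,\ tv\to f,\ tf\to o\}$ implies $\gamma$ or $\gamma^d$.
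\item[(h)] CT and Q together imply QH.
\item[(i)] CT and $\beta$ together imply MI.
\item[(j)] MI and Q together imply AND or DCT.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Most steps use a table with three premises $m_1,m_2,n$. The notation $[r_1s_1,\dots,r_ks_k\mid p\to q]$ describes a block of $k$ points. At these points $(m_1,m_2)$ takes the listed values, $n$ is $p$, and the conclusion is $q$. Each table is displayed with a term. At every point the term is defined and is at least the conclusion, so the table is valid.

The premises $m_1,m_2$ are then hidden. Norms are written as tuples of their values on the blocks. Bounds on interpolants come from Lemma~\ref{lem:basic}(a), unless another reason is given. Interpolants below $n$ can be dropped, and interpolants below a common norm can be replaced by it.

\smallskip
(a) The saturation of $\alpha$ is total, with $t\circ o\succeq t$, $o\circ t\succeq t$ and $f\circ f=f$. So it lies above $\vee$.

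\smallskip
(b) The saturation of $\varepsilon$ has $v\circ f=t\circ v=v$. Use
\[
(n\circ m_1)\circ m_2:\qquad[vf,tv\mid t\to v],\quad[ft\mid v\to o].
\]
Some interpolant must be $v$ on the first block. So $\{vf\to v,\ tv\to v,\ ft\to o\}$ holds. Its saturation $\bullet$ is defined at $ft$, hence at $fo$ and $ot$, and hence on the whole domain of T. Moreover $v\bullet o\succeq t$ and $o\bullet v\succeq f$. So $r\bullet s\succeq r;s$ on that domain.

\smallskip
(c) The saturation of $\delta$ has $t\circ v=v$, $v\circ o\succeq t$ and $t\circ f\succeq f$, and $t\circ o$ is defined. Use
\[
(n\circ m_1)\circ m_2:\qquad[vo,tt\mid t\to t],\quad[tf\mid t\to f],\quad[oo\mid v\to o].
\]
No interpolant is $v$ on either of the first two blocks. By Lemma~\ref{lem:basic}(b), some interpolant is $t$ on the first and $f$ on the second. So $\{vo\to t,\ tf\to f,\ oo\to o\}$ holds. Its saturation $\bullet$ is total, with $v\bullet o\succeq t$ and $o\bullet f\succeq f$. So it lies above the operation for CT.

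\smallskip
(d) The saturation of $\gamma$ has $v\circ f=f\circ v=v$ and $o\circ v\succeq t$. Use
\[
(m_1\circ n)\circ(m_2\circ n):\qquad[vf,fv\mid f\to v],\quad[oo\mid v\to o].
\]
Some interpolant is $v$ on the first block, so $\{vf\to v,\ fv\to v,\ oo\to o\}$ holds. From now on let $\circ$ be the saturation of this table. It is total, with $v\circ o\succeq t$ and $o\circ v\succeq t$.

If $\zeta=\{vo\to v,\ ov\to v,\ oo\to o\}$ holds, then its saturation lies above $*$, which gives Q. Assume that $\zeta$ fails, and use
\[
m_1\circ(m_2\circ n):\qquad[vo,ov\mid f\to t],\quad[ff\mid v\to t],\quad[oo\mid o\to o].
\]
Since $\zeta$ fails, no interpolant is $v$ on the first block. So each lies below $n$ or $(t,f,o)$, and $\{tf\to t,\ fv\to t,\ oo\to o\}$ holds. Its saturation $\bullet$ is total, with $t\bullet o\succeq t$ and $o\bullet v\succeq t$. Finally use
\[
(n\bullet m_1)\bullet m_2:\qquad[vo,ov\mid f\to t],\quad[oo\mid t\to t].
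\]
Again no interpolant is $v$ on the first block, so each lies below $n$ or $(t,o)$. Hence $\{tf\to t,\ ot\to t\}$ holds. This gives $\alpha$, and OR follows by (a).

\smallskip
(e) The saturation of $\beta$ has $t\circ f\succeq t$ and $f\circ v=v$. Use
\[
m_2;(m_1\circ n):\qquad[ft\mid v\to f],\quad[fv,tt\mid f\to t].
\]
The outer step has the columns $tv$, $vf$ and $tt$, so it is an application of T. Every interpolant lies below $(f,t)$ or $(t,t)$. If one equals $(f,t)$, then $\{ft\to f,\ fv\to t\}$ holds, which is $\delta$. Otherwise each lies below $(f,o)\preceq n$ or below $(t,t)$. Then $(v,f),(t,t)\vdash(f,t)$, which is $\delta^d$. Apply (c) or its dual.

\smallskip
(f) Use $m_1;(m_2;n)$ on the single block $[vt,tv\mid f\to v]$. Some interpolant is $v$, so $\gamma^d$ holds.

\smallskip
(g) The saturation has $v\circ f=t\circ v=v$ and $v\circ o\succeq t$, and $t\circ f$ is defined. Use
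\[
m_1\circ(m_2\circ n):\qquad[vt,tv\mid f\to t],\quad[tt\mid v\to f].
\]
If $\gamma^d$ fails, every interpolant lies below $(t,t)$. Then $\delta^d$ holds, and the duals of (c) and (f) give $\gamma$.

\smallskip
(h) If AND holds, use $((m*n);m)\wedge((m*n);n)=m\otimes n$ and~\eqref{eq:ineq}. Otherwise $\alpha^d$ fails, by the dual of (a). Use
\[
(n;m_1)*(n;m_2):\qquad[fo,of\mid v\to v],\quad[ff\mid o\to f],\quad[oo\mid o\to o].
\]
Since $\alpha^d$ fails, every interpolant lies below $(o,f,o)$. So $\{ov\to v,\ fo\to f,\ oo\to o\}$ holds. Its saturation $\circ$ is total, with $r\circ v=v$ and $f\circ s\succeq f$ for all $r,s$. Hence $m\circ(m*n)\succeq m\lhd n$.

\smallskip
(i) The saturation of $\beta$ has $t\circ o\succeq t$ and $f\circ v=v$. The term $m\circ(n;m)$ shows that $\{tf\to t,\ fv\to t,\ ft\to f\}$ holds. The saturation $\bullet$ of this table is total, with $t\bullet o\succeq t$, $o\bullet v\succeq t$ and $f\bullet o\succeq f$. So $m\bullet n\succeq m/n$.

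\smallskip
(j) Use
\[
(m_1/n)*(m_2/n):\qquad[fo,of\mid v\to f],\quad[tt\mid f\to t].
\]
If AND does not hold, then $\alpha^d$ fails and every interpolant lies below $(o,t)$. This gives $\delta^d$, and hence DCT. \hfill$\square$

\subsection*{From failing tables to upper bounds}

Call $A\subseteq W$ \emph{input-admissible} for $N$ if $|A|\le1$, or if $\gamma$ fails, or if $\alpha$ fails and no member of $N$ has a $v$ on $A$. \emph{Output-admissible} sets are defined in the same way with $\gamma^d$ and $\alpha^d$. A norm covers $(A,B)$ when it is $\succeq t$ on $A$ and $\succeq f$ on $B$.

\begin{lemma}\label{lem:rect}
Let $N\vdash e$, and let $e$ cover $(A,B)$, where $A$ is input-admissible and $B$ is output-admissible. Then some member of $N$ covers $(A,B)$ in each of these cases:
\begin{enumerate}
\item[(a)] $A$ or $B$ is empty;
\item[(b)] $\varepsilon$ fails;
\item[(c)] no member of $N$ has a $v$ on $A\cup B$;
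\item[(d)] $\delta^d$ fails, $|B|\le1$, and every member of $N$ that is $\succeq t$ on $A$ equals $t$ on $A$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (a) By duality assume $B=\emptyset$, and use induction on $|A|$. For $|A|\le1$, apply Lemma~\ref{lem:basic}(a). Otherwise restrict to $A$, split it into blocks $A'$ and $\{w\}$, and lower $e$ to $(t,t)$. Suppose that no member is $\succeq t$ on all of $A$. Let $M$ consist of the members that are not $\succeq t$ on all of $A'$. By induction, no consequence of $M$ is $\succeq t$ on all of $A'$.

Suppose first that $\gamma$ fails. Replace the members outside $M$ by their upper bound $(v,f)$, and hide $M$. The interpolants lie below $(f,v)$. So $\gamma$ holds, a contradiction.

Suppose next that $\alpha$ fails and that no member has a $v$. Replace the members outside $M$ by their upper bound $(t,f)$. Add the constant column $t\cdots t\to t$ to the block $A'$, and hide $M$. The interpolants are $o$ on that block and are not $v$ at $w$. So $(t,f),(o,t)\vdash(t,t)$. This gives $\alpha$, a contradiction.

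(b)--(d) By (a), both sets may be assumed nonempty. Suppose that no member covers $(A,B)$. Pull back to the disjoint union of $A$ and $B$, and lower $e$ to $t$ on $A$ and $f$ on $B$. If a member is $\succeq t$ on $A$, raise it on $A$ to its join over $A$. Hide the other members, with $A$ as one block and singletons elsewhere. By (a), no interpolant is $\succeq t$ on $A$. By Lemma~\ref{lem:basic}(a), the hypotheses are preserved. So there is a counterexample with $|A|=1$. In cases (b) and (c), the dual step also makes $|B|=1$.

On the two remaining points, every premise lies below $(v,t)$ or $(f,v)$. This gives $\varepsilon$, which settles (b). Case (c) contradicts Lemma~\ref{lem:basic}(b). In case (d), every premise lies below $(t,t)$ or $(f,v)$, which gives $\delta^d$. \hfill$\square$

\begin{lemma}\label{lem:chain}
If $\gamma$ and $\gamma^d$ fail, then $L\subseteq derive^{\mathrm T}$.
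\end{lemma}

\noindent\emph{Proof.} All sets are admissible. Suppose that $N\vdash(c,z)$ but $z\notin out^{\mathrm T}(N,c)$. Define \emph{reachable} members of $N$ inductively: a norm is reachable if its body contains $c$ or the head of a reachable norm. Let $x_1,\dots,x_k$ be the heads of the reachable norms, and $b_1,\dots,b_l$ the bodies of the others. No $x_i$ is contained in $z$. By Lemma~\ref{lem:rect}(a), some body contains $c$ and some head is contained in $z$. So $k,l\ge1$.

Put $x_0=c$ and $b_0=z$. For each $(i,j)\ne(0,0)$ choose a point of $x_i\setminus b_j$, and pull back to the set of these pairs. Raise the $i$th reachable norm to $t$ at the points $(i,\cdot)$ and $v$ elsewhere. Raise the $j$th unreachable norm to $f$ at the points $(\cdot,j)$ and $v$ elsewhere. Lower the conclusion to $t$ at $(0,\cdot)$, $f$ at $(\cdot,0)$ and $o$ elsewhere.

Hide the reachable norms, using the blocks $\{(i,j):i\ge1\}$ for each $j$ and singletons elsewhere. By Lemma~\ref{lem:rect}(a), no interpolant is $\succeq f$ on any block of the first kind. So all interpolants lie below the norm that is $t$ on these blocks and $v$ elsewhere. This is the same table with $k=1$. The dual step makes $l=1$. The result is $\{vf\to t,\ tv\to f,\ tf\to o\}$, which contradicts Lemma~\ref{lem:force}(g). \hfill$\square$

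\begin{lemma}\label{lem:drop}
Assume that $\beta$ and $\delta^d$ fail. Let $N\vdash e$ and $e(w)\succeq t$, and let no member of $N$ be $v$ at $w$. Then $M=\{n\in N:n(w)=t\}$ satisfies $M\vdash e$.
\end{lemma}

\noindent\emph{Proof.} By Lemma~\ref{lem:basic}(a), $e(w)=t$. Suppose that $M\nvdash e$. Split each point at which $e$ is $v$ into two copies, with conclusions $t$ and $f$, and add the constant columns. By Lemma~\ref{lem:tab}, still $N\vdash e$ and $M\nvdash e$. Raise the members outside $M$ to the norm that is $f$ at $w$ and $v$ elsewhere.

Hide $M$ with the following blocks: $\{w\}$, the other points where $e$ is $t$, the points where $e$ is $f$, and any remaining points. An interpolant is $\preceq t$ on the first block. Because of the constant columns, it is $\preceq t$ on the second block and $\preceq f$ on the third. It cannot be $t$ on the second and $f$ on the third. Indeed, the members of $M$ have the same values at $w$ as at the constant column for $t$, so a join would then give $M\vdash e$.

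Restriction to the first three blocks therefore gives
\[
(t,o,f),\ (f,v,v),\ (t,t,o)\ \vdash\ (t,t,f).
\]
Hide the first two of these premises, with blocks $[tf,ov\mid t\to t]$ and $[fv\mid o\to f]$. Since $\beta$ fails, every interpolant lies below $(f,v)$. Hence $(f,v),(t,t)\vdash(t,f)$. This is $\delta^d$, a contradiction. \hfill$\square$

\subsection*{Proof for Theorem \ref{th:main}: there are no other logics}

By Lemma~\ref{lem:force}(a)--(c) and duality, the tables $\alpha$, $\alpha^d$, $\varepsilon$, $\delta$ and $\delta^d$ are equivalent in $L$ to OR, AND, T, CT and DCT. In each case below, one of the twenty sets $R$ is found whose rules hold in $L$. It is then shown that $N\vdash(c,z)$ implies $z\in out^R(N,c)$. By Theorem~\ref{th:sc}, this gives $L=derive^R$. Let $K$ be the set of those rules among AND and OR that hold in $L$.

\subsubsection*{Case 1: T does not hold}
Then $\varepsilon$ fails and Q does not hold. By Lemma~\ref{lem:force}(d), $\gamma$ fails unless OR holds, and $\gamma^d$ fails unless AND holds. So both sides of every $K$-rectangle are admissible. Lemma~\ref{lem:rect}(b) gives $R=K$, in Group~I.

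\subsubsection*{Case 2: T holds, but neither CT nor DCT}
By Lemma~\ref{lem:force}(e), $\beta$ and $\beta^d$ fail. So $K=\emptyset$. If Q does not hold, then $\gamma$ and $\gamma^d$ fail by Lemma~\ref{lem:force}(d), and Lemma~\ref{lem:chain} gives $R=\mathrm T$.

If Q holds, take a minimal $I\subseteq N$ with $I\vdash(c,z)$. It is nonempty. By Lemma~\ref{lem:drop}, all its members are $t$ on $c\wedge\mu(I)$. By the dual, they are all $f$ on $\neg z\wedge\mu(I)$. So $R=\mathrm Q$.

\subsubsection*{Case 3: CT holds, but not DCT}
Here $\delta^d$ fails. There are three subcases.

\emph{Q does not hold.} Lemma~\ref{lem:force}(f) and the dual of (d) give AND. Then OR does not hold, since CT+AND+OR implies Q by~\eqref{eq:id} and~\eqref{eq:ineq}. So $\gamma$ fails by (d).

Take a maximal, possibly empty, sequence of distinct members $(a_i,x_i)$ of $N$ with $c\wedge x_1\wedge\dots\wedge x_{i-1}\le a_i$. Put $A=c\wedge\bigwedge_ix_i$. By maximality, every member that is $\succeq t$ on $A$ occurs in the sequence, and so it equals $t$ on $A$. By Lemma~\ref{lem:rect}(a), the sequence is nonempty. By Lemma~\ref{lem:rect}(d), each point outside $z$ lies outside some $x_i$. So $R=\mathrm{CT{+}AND}$.

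\emph{Q holds and $\beta$ fails.} Lemma~\ref{lem:force}(h) gives QH. Take a minimal $I\subseteq N$ with $I\vdash(c,z)$. By Lemma~\ref{lem:drop}, $c\wedge\mu(I)$ entails every body in $I$. By Lemma~\ref{lem:basic}(a), $I$ is nonempty and the conjunction of its heads entails $z$. So $R=\mathrm{QH{+}AND}$ if AND holds. Otherwise $\neg z\wedge\mu(I)$ is output-admissible for $I$. Lemma~\ref{lem:rect}(a) then gives a head $x$ in $I$ with $\mu(I)\wedge x\le z$, and $R=\mathrm{QH}$.

\emph{Q and $\beta$ hold.} Lemma~\ref{lem:force}(i) and (j) give MI and AND. Put $R=K\cup\{\mathrm{MI}\}$. Every $R$-rectangle has $|B|\le1$ and $A\subseteq\mu(N)$. Also $|A|\le1$ unless $\alpha$ fails. So the rectangle is covered, by Lemma~\ref{lem:rect}(d).

\subsubsection*{Case 4: DCT holds, but not CT}
This is dual to Case~3 and gives Group~IV.

\subsubsection*{Case 5: CT and DCT both hold}
By Lemma~\ref{lem:force}(f), $\gamma$ and $\gamma^d$ hold. By (d), either Q holds or both AND and OR hold. In the latter case Q holds as well, by~\eqref{eq:id} and~\eqref{eq:ineq}. Then (h) and its dual give QH and QB. The rule QH implies $\beta^d$, since $f\lhd t=f$ and $t\lhd v=v$. Dually, QB implies $\beta$. So (i) and its dual give MI and MO.

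Put $R=K\cup\{\mathrm{MI},\mathrm{MO}\}$. Both sides of every $R$-rectangle lie in $\mu(N)$ and are admissible. So the rectangle is covered, by Lemma~\ref{lem:rect}(c). This gives Group~V and completes the proof of Theorem~\ref{th:main}.

\section*{Appendix D}

\subsection*{Proof for Corollary \ref{cor}}

The seven systems are among the twenty. Since CT implies T, five systems remain. Example~\ref{ex:ct} excludes CT and CT+OR. The systems T+AND, T+OR and T+AND+OR are contained in both MI+AND+OR and its dual. So they are consistent and contain neither CT nor DCT. Each satisfies $\beta$ or $\beta^d$. By Lemma~\ref{lem:force}(e), they are not modular.

\subsection*{Proof for Theorem \ref{th:cont}}

Let $S$ be a set of primes. Given a table with premises $N$ and conclusion $e$, first add two points $w_t$ and $w_f$ carrying the constant columns. Call $(w,w')$ an \emph{edge} if no member of $N$ covers $(\{w\},\{w'\})$. Call an edge \emph{good} if $(w,w)$ is an edge, or if $(w,w')$ lies on a closed walk whose length belongs to $S$. Put $N\vdash_Se$ if $e$ covers no good edge.

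This relation holds for $e\in N$ and is closed under SI and WO. It is preserved by pullback, because the underlying map sends good edges to good edges. The loop or walk that makes an edge good consists of good edges. So if $N\vdash_SM$, every good edge for $N$ is a good edge for $M$. Hence $\vdash_S$ is an I/O logic.

The logic is consistent, since the point of the table $\{tf\to v\}$ has a loop. Whether a pair is a good edge depends only on the values of the premises at its ends. So the conclusion may be replaced by its join over all points with the same premise values, which gives (M1). Adding further constant columns changes nothing, which gives positivity.

For a prime $q$, let $W=\mathbb Z/q\mathbb Z$, $N=\{(\{i\},\{i+1\}):i\in W\}$ and $e=(\{0\},W\setminus\{1\})$. The edges from $i$ lead to $i+1$ and to $w_t$, and the only edge from $w_t$ is its loop. The only edge that $e$ covers is $(0,1)$. This edge is good exactly when $q\in S$. So different sets $S$ give different logics.

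\subsection*{Proof for Theorem \ref{th:fin}}

Only parts (a) and (b) of Lemma~\ref{lem:tab} are used. Let $L$ and $L'$ satisfy (M2) and agree on inferences in four variables. Then they agree on tables with at most sixteen points. It is shown by induction on the number of premises that every table valid in $L$ is valid in $L'$.

A table without premises has at most four distinct columns. Otherwise write the table as $M\cup\{n\}\vdash e$ with $n\notin M$. Partition the points by the values of $n$ and $e$, which gives at most sixteen blocks, and hide $M$. Then $M\vdash M_0$ holds in $L'$ by induction, and $M_0\cup\{n\}\vdash e$ holds in $L'$ by assumption. So the table is valid in $L'$.

By symmetry, $L=L'$. There are only finitely many tables on sixteen points, so there are only finitely many such logics.

\end{document}
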